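# On Making Gradients Small in Corruption-Robust Convex-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust performative reinforcement learning relies on a convex-concave solver whose gradients carry adversarial errors of norm at most $Z$. For the duality gap, Pollatos, Mandal and Radanovic (2025) showed that such a solver can combine the optimal $1/T$ rate with a terminal error of optimal order. We determine how far this extends to the gradient norm of the returned point. The best terminal gradient norm is exactly $Z$, but no algorithm approaches it at a polynomial rate: after $T$ queries, the dimension-free minimax excess over $Z$ is $(\log T)^{-2+o(1)}$. The lower bound holds for randomized algorithms on unconstrained problems. Conceding a constant factor removes the slowdown entirely. We give a deterministic algorithm with the optimal guarantee $O(LD/T+Z)$, where $L$ is the smoothness constant and $D$ is the initial distance to a saddle point.

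## 1 Introduction

When training data are contaminated, a robust estimator can bound the error of a gradient but cannot remove its bias. Pollatos, Mandal and Radanovic (2025), henceforth PMR, use this to reduce robust retraining in performative reinforcement learning (RL) to convex-concave optimization with bounded adversarial gradient errors. On a domain of radius $D$, their averaged iterate has duality gap $O(1/T)+O(ZD)$, and they show that the second term is necessary.

The guarantees for stronger criteria are less complete. A duality gap of $\varepsilon$ certifies only a gradient of order $\sqrt{L\varepsilon}$, so the floor $ZD$ becomes $\sqrt{LZD}$. A similar square root appears in PMR's last-iterate bound under metric subregularity, and they suggest that its dependence on the domain may be avoidable. The gradient is also meaningful in their application, where its two blocks are the Bellman flow violation and the regularized Bellman error.

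For unconstrained minimization, the corresponding question is easy. A gradient step of length $1/L$ with error at most $Z$ decreases the objective by at least $(\|\nabla f\|^2-Z^2)/(2L)$. A random iterate therefore has mean squared gradient at most $Z^2+L^2D^2/T$. Saddle-point problems present two obstacles:

- The objective no longer measures progress, and small errors can feed the rotation of the iterates.
- The usual conversion from small gaps to small gradients passes through logarithmically many regularization levels, and the adversary can charge $Z$ at each one.

**Contributions:** We prove a lower bound and two algorithmic guarantees that complement it.

- Once $LD/Z$ exceeds an absolute constant, every algorithm with $T$ queries has worst-case expected gradient norm at least $Z(1+c/\log^2T)$ (Theorem 1). Reaching $(1+\delta)Z$ thus takes $\exp(\Omega(\delta^{-1/2}))$ queries.
- A deterministic algorithm reaches $O(LD/T+Z)$ on any closed convex domain, without knowing $D$ or $Z$ (Theorem 2). Both terms are optimal. Restarting it removes the domain dependence that PMR ask about (Corollary 2).
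- The floor $Z$ is attainable, and the exponent $2$ in our lower bound is exact (Theorem 3 and Corollary 1).

## 2 Related Work

Three lines of work are relevant: *saddle points with inexact gradients*, *making gradients small*, and *multipliers and oracle lower bounds*.

**Saddle Points with Inexact Gradients:** PMR is the closest work. Juditsky, Nemirovski and Tauvel (2011) bound the duality gap under biased oracles. Zhang et al. (2023) study gaps and reproducibility under bounded errors, including an analysis of inexact extragradient for strongly convex-strongly concave problems. Vasin et al. (2025) treat a different model, with errors proportional to the gradient. The lower bound of PMR uses objectives that remain indistinguishable forever. It identifies a floor, whereas ours limits how quickly a floor can be approached.

**Making Gradients Small:** With exact gradients, anchored methods attain the optimal rate $\Theta(LD/T)$ (Yoon and Ryu 2021; see also Diakonikolas 2020 and Cai, Oikonomou and Zheng 2024). Results for stochastic gradients exploit unbiasedness (Chen and Luo 2022; Alacaoglu 2026). A central tool there is the recursive regularization of Allen-Zhu (2018). Adapted directly to adversarial errors, it accumulates a term $Z\log T$. To our knowledge, neither the bound $O(LD/T+Z)$ nor a logarithmic lower bound near the floor was previously known.

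**Multipliers and Oracle Lower Bounds:** Combining monotonicity inequalities through a graph Laplacian goes back to Zames and Falb (1968). Zhang et al. (2021) apply related control techniques to games. We obtain step sizes from the distance formula of Arveson (1975), whose use in controller design is classical (Feintuch and Francis 1985). Our lower bound uses the standard technique of hiding coordinates by a rotation (Nemirovski and Yudin 1983; Carmon et al. 2020). It also uses a Hilbert-type matrix, the classical example in which triangular truncation loses a logarithm (Kwapień and Pełczyński 1970).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### Convex-Concave Optimization

Let $f(x,y)$ be convex-concave on a closed convex set $\mathcal Z=\mathcal X\times\mathcal Y$, with projection $\Pi$ and normal cones $\mathcal N(z)$. Its *field* $F=(\nabla_xf,-\nabla_yf)$ is assumed $L$-Lipschitz. The operator $\mathcal A=F+\mathcal N$ is monotone:
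$$\langle v-v',z-z'\rangle\ge0\qquad\text{for }v\in\mathcal A(z),\ v'\in\mathcal A(z').$$
We measure a point by its *residual*
$$r(z)=\min_{v\in\mathcal A(z)}\|v\|.$$
It vanishes exactly at saddle points and equals $\|\nabla f(z)\|$ in the unconstrained case. The algorithm starts at $z_0\in\mathcal Z$, and some saddle point $z^*$ satisfies $\|z_0-z^*\|\le D$.

### Contamination Model

A query at $z\in\mathcal Z$ returns a vector $g$ with $\|g-F(z)\|\le Z$. The error may depend on $f$ and on the history. PMR bound the two blocks of the error separately, and our upper bounds apply to their model with $Z^2=Z_X^2+Z_Y^2$. Statements about the exact constant refer to the joint bound.

Let $\mathcal E_T(L,D,Z)$ be the infimum, over randomized algorithms with $T$ queries, of the worst-case expected residual of the output. The worst case ranges over dimensions, domains, objectives and oracles.

## 4 A Lower Bound on the Gradient Norm

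**Theorem 1.** *There are absolute constants $c>0$ and $C_0\ge3$ with the following property. Let $T\ge2$ and $LD\ge C_0Z>0$. For every randomized algorithm with $T$ queries, there are an unconstrained instance and an admissible oracle for which the output $\hat z$ satisfies*
$$\mathbb E\|\nabla f(\hat z)\|\ge Z\left(1+\frac{c}{\log^2T}\right).$$

In particular, no guarantee of the form $Z+O(LD/T^\gamma)$ holds for any $\gamma>0$. The theorem also holds on a product of balls of radius $O(D\log T)$.

The construction has two parts. The first is a game whose coordinates are revealed one at a time. Its gradient is bounded on the relevant region, and at every point the algorithm can reach, the revealed part has norm $\Omega(1/\log T)$.

The second part is one additional coordinate, which is never revealed. It is coupled nonlinearly to the others so that the full gradient has norm exactly one. The oracle erases the unrevealed part, which by Pythagoras has squared norm $1-\Omega(1/\log^2T)$. The coupling preserves convex-concavity and leaves a saddle point close to the start.

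## 5 Corruption-Robust Residual Minimization

Both upper bounds come from one algorithm. It takes a sequence of approximate proximal steps, indexed by the leaves of a weighted tree.

### Tree Schedules

Consider a finite ordered tree of depth $n$. The children of each internal node have positive *relative weights* that sum to one. The weight $p(I)$ of a node is the product of the relative weights on its path from the root. Number the leaves $1,\dots,N$ from left to right, and let leaf $t$ have weight $p_t$ and depth $k(t)$. For scalar or vector sequences, put $\langle a,b\rangle_p=\sum_tp_t\langle a_t,b_t\rangle$. We write $\|\cdot\|_p$ for the associated norm and operator norm.

Let $E_k$ take the weighted average of a sequence within each node of depth $k$, leaving shallower leaves unchanged. Put $E_{-1}=0$. These are increasing orthogonal projections with $E_n=\mathrm{Id}$. For $m>0$ and rates $\omega_k=\omega_0(1+m)^k>0$, define
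$$\Delta=\sum_{k=0}^n\omega_k(E_k-E_{k-1})=\omega_0\,\mathrm{Id}+\sum_{k=0}^{n-1}(\omega_{k+1}-\omega_k)(\mathrm{Id}-E_k).\tag{1}$$

**Definition 1.** Let $\sigma\in(0,1)$. The tree is *$(m,\sigma)$-admissible* if its relative weights are bounded by some $\bar q\le(1-\sigma)^2$ and every non-root node satisfies
$$\sqrt{\bar q}+(1+m)\sqrt q\le(1-\sigma)\bigl(1+(1+m)q+mP\bigr).\tag{2}$$
Here $q$ is the node's relative weight and $P$ is the total relative weight of its left siblings. We set $K=\sqrt{1+m^2/\sigma^4}$.

**Lemma 1.** *For an admissible tree, there is a lower triangular matrix $\Phi$ such that*
$$\|\mathrm{Id}-\Delta\Phi\|_p\le\sqrt{1-K^{-2}},\qquad 0<\lambda_t:=\Phi_{tt}\le\frac{2K^2}{\sigma\omega_{k(t)}}.$$

The matrix does not depend on $f$. It can be found in advance by minimizing the displayed operator norm.

### The Algorithm

> **Algorithm 1: Tree-Scheduled Proximal Method**
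>
> **Input:** an admissible tree, $\alpha\in(0,1/2]$, $L$ and $z_0$.
>
> Choose $\omega_0$ so that $\omega_n=4K^2L/(\sigma\alpha)$, and take $\Phi$ from Lemma 1.
>
> **For** $t=1,\dots,N$:
>
> 1. Set $c_t=z_0-\sum_{j<t}\Phi_{tj}w_j$.
> 2. If $k(t)=n$, query $g$ at $\Pi(c_t)$ and set $\hat z_t=\Pi(c_t-\lambda_tg)$.
> 3. If $k(t)<n$, run projected extragradient on $z\mapsto\lambda_tF(z)+z-c_t$ from $\Pi(c_t)$, using the oracle for $F$. Take $\lceil16(1+\lambda_tL)\log(1/\alpha)\rceil$ steps of size $1/(4(1+\lambda_tL))$, and call the result $\hat z_t$.
> 4. Set $w_t=(c_t-\hat z_t)/\lambda_t$.

We call the leaves of depth $n$ *deep*. Only deep leaves supply candidate outputs.

### Convergence Analysis

The next lemma shows that errors are amplified by a factor that does not grow with the number of levels.

**Lemma 2.** *Suppose that $z_t=z_0-(\Phi w)_t+e_t$ and $v_t\in\mathcal A(z_t)$ for every $t\in[N]$. Then*
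$$\|v\|_p\le K\|w-v\|_p+2K^3\bigl(\omega_0D+\|\Delta e\|_p\bigr).$$

For the optimal rate we use an unbalanced tree, in which many light children precede one heavy child. Most of the weight then lies on few paths. We cut off the other paths and replace each removed subtree by one extragradient solve. Such a solve need only locate a proximal point, and its gradient may remain large.

**Theorem 2.** *For every $T\ge1$, there is a deterministic algorithm that uses at most $T$ queries, needs neither $D$ nor $Z$, and returns $\hat z$ with*
$$r(\hat z)\le C\left(\frac{LD}{T}+Z\right).$$

The first term is optimal among deterministic methods even when $Z=0$ (Yoon and Ryu 2021). The second is optimal by Theorem 1. To approach the floor itself, we use a balanced tree with slowly growing rates.

**Theorem 3.** *For every $T\ge1$ and $\gamma\in(0,1/4]$, there is an algorithm with at most $T$ queries whose random output satisfies*
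$$\bigl(\mathbb E\,r(\hat z)^2\bigr)^{1/2}\le(1+C\gamma^2)Z+\frac{C\,LD}{\gamma^2T^\gamma}.$$

**Corollary 1.** *If $\kappa=LD/Z\ge C_0$ and $T\ge3$, then*
$$\frac{cZ}{\log^2T}\le\mathcal E_T(L,D,Z)-Z\le C\left(\frac{LD}{T}+\frac{Z\log^2(\kappa\log T)}{\log^2T}\right).$$
*For fixed $L,D,Z$, the excess is therefore $(\log T)^{-2+o(1)}$.*

**Metric Subregularity.** PMR study the subregularity condition of Wei et al. (2021) with exponent zero. With constant $\mu$, it implies $r(z)\ge\mu\operatorname{dist}(z,\mathcal Z^*)$, where $\mathcal Z^*$ is the set of saddle points. Their Corollary 1 takes order $(L/\mu)^2$ steps to halve the error, and its distance floor is at least of order $\sqrt{LZR}/\mu$ on a domain of radius $R$.

**Corollary 2.** *Under this condition, for every $j\ge1$, one can find with $O(j\lceil L/\mu\rceil)$ queries a point satisfying*
$$\mu\operatorname{dist}(\hat z,\mathcal Z^*)\le r(\hat z)\le2^{-j}\mu D+CZ.$$

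**Performative RL.** PMR's gradient estimators have error linear in the contamination level, plus a sampling term. On the event that these error bounds hold, Theorem 2 applies to their Lagrangian. It yields a residual linear in the contamination level, at rate $1/T$. Theorem 1 concerns the general oracle model and is not a lower bound for that particular Lagrangian.

## 6 Conclusion

With adversarial gradient errors, a constant multiple of the smallest attainable gradient norm can be reached at the noiseless rate. A factor $1+\delta$ requires $\exp(\delta^{-1/2+o(1)})$ queries when $L,D,Z$ are fixed. Our lower bound uses dimension larger than $T$, and the constants in our upper bounds are large. The factor $\log^2(\kappa\log T)$ between the bounds in Corollary 1 remains open, as does the smallest coefficient of $Z$ compatible with the rate $1/T$.

# Appendix

### List of Appendices

- **A. Proof of Theorem 1**, constructing the hard instance.
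- **B. Proof of Lemma 1**, constructing the step sizes.
- **C. Proof of Lemma 2**, controlling the propagation of errors.
- **D. Errors of the Individual Steps** of Algorithm 1.
- **E. Proof of Theorem 2.**
- **F. Proofs of Theorem 3 and the Corollaries.**

## A. Proof of Theorem 1

The notation of this appendix is independent of Section 5. Set
$$n=T+1,\qquad H=\sum_{j=1}^{n+1}\frac1j,\qquad\theta=\frac1{8\pi H}.$$
We take $z_0=0$ and build an instance with $L\le C/\theta$, $D=2\theta$ and $Z$ slightly below one. All constants are independent of $T$ and of the dimension.

### A Matrix Whose Residual Stays Visible

**Lemma 3.** *There are $B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, with $\|B\|\le1$ and $\|b\|^2\le\theta$, such that for every $t\in[n]$:*

*(a) Some $x^{(t)}$ supported on $[t]$, with $\|x^{(t)}\|\le1/2$, satisfies $(Bx^{(t)}+b)_i=0$ for all $i\le t$.*

*(b) For every $x$ supported on $[t-1]$ and every real $a$, the first $t$ coordinates of $Bx+ab$ have norm at least $|a|\theta$.*

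*Proof.* Let $M_{ik}=1/(\pi(i-k-\frac12))$ for $i,k\in\mathbb Z$. This is the convolution operator with symbol $\mathrm i e^{\mathrm i\varphi/2}$ on $(0,2\pi)$, so it has norm one. Put $\beta=(32H)^{-1/2}$, $B=(M_{ik})_{i,k\in[n]}$ and $b_i=\beta M_{i0}$. Then $\|B\|\le1$ and $\|b\|^2\le\beta^2\le\theta$.

Let $a_k=4^{-k}\binom{2k}{k}=\frac1{k!}\prod_{j=1}^k(j-\frac12)$. The standard bounds $\frac1{2\sqrt{k+1}}\le a_k\le\frac1{\sqrt{k+1}}$ give, for $0\le t\le n$,
$$\sum_{k=0}^ta_k^2a_{t-k}^2\le\sum_{k=0}^t\frac1{(k+1)(t-k+1)}\le\frac{2H}{t+2}.\tag{3}$$
We also have
$$R_t(\zeta):=\sum_{k=0}^t\frac{a_ka_{t-k}}{\zeta-k}=\frac{\prod_{j=1}^t(\zeta-j+\frac12)}{\prod_{k=0}^t(\zeta-k)},$$
since both sides vanish at infinity and have the same simple poles and residues.

For (a), take $x^{(t)}_k=\beta a_ka_{t-k}/a_t$ for $k\in[t]$. Then
$$(Bx^{(t)}+b)_i=\frac{\beta}{\pi a_t}R_t(i-\tfrac12)=0\qquad(i\in[t]).$$
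By (3), $\|x^{(t)}\|^2\le8\beta^2H=1/4$.

For (b), let $h_i=a_{i-1}a_{t-i}$ for $i\in[t]$, and $h_i=0$ otherwise. Then $\sum_ih_iM_{ik}=-R_{t-1}(k-\frac12)/\pi$. This is zero for $k\in[t-1]$ and equals $1/(\pi ta_t)$ for $k=0$. By (3), $\|h\|^2\le2H/(t+1)$. Hence
$$\frac{|\langle h,Bx+ab\rangle|}{\|h\|}\ge\frac{|a|\beta(t+1)}{\pi t\sqrt{2H}}\ge|a|\theta.\qquad∎$$

### The Underlying Game

Let $u_1,\dots,u_{n+1}\in\mathbb R^d$ be orthonormal and let $U=(u_1,\dots,u_n)$. For $z=(x,y)\in\mathbb R^d\times\mathbb R^d$, write
$$s=\langle u_{n+1},x\rangle,\qquad\tau=\langle Ub,y\rangle.$$
Let $Q=\{\|x\|\le4,\ \|y\|\le4\}$ and $W_t=\{(x,y):x,y\perp u_t,\dots,u_{n+1}\}$. Let $P_t$ be the orthogonal projection onto $W_{t+1}$. With $\rho=\theta/210$, define
$$f_0=\langle y,UBU^\top x\rangle+\tau-\frac{\tau^2}{2\theta},\qquad f_1=f_0+\Psi(x)-\Psi(y),$$
$$\Psi(x)=\frac\rho2\|x\|^2+(\|x\|^2-1)_+^4.$$
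Write $F_i$ for the field of $f_i$. Thus
$$F_0(z)=\bigl(UB^\top U^\top y,\ -U(BU^\top x+(1-\tau/\theta)b)\bigr).$$
The function $\Psi$ is $C^3$, and $\|b\|^2\le\theta$. So $F_1$ and its first two derivatives are bounded on $Q$ by an absolute constant. We claim that
$$\|P_tF_1(z)\|\ge\rho\qquad(z\in W_t\cap Q,\ t\in[n]).\tag{4}$$

To see this, write $F_1(z)=F_0(z)+\nu+\rho z$, where
$$\nu=\bigl(8(\|x\|^2-1)_+^3x,\ 8(\|y\|^2-1)_+^3y\bigr),$$
and put $w=P_tF_0(z)+\nu$. By Lemma 3(a), the point $z'=(Ux^{(t)},0)\in W_{t+1}$ satisfies $P_tF_0(z')=0$. Therefore
$$\langle P_tF_0(z),z-z'\rangle=\langle F_0(z)-F_0(z'),z-z'\rangle=\tau^2/\theta.$$
A block of $\nu$ is nonzero only if the corresponding block of $z$ has norm above one. Since $\|z'\|\le1/2$, this gives $\langle\nu,z-z'\rangle\ge\|\nu\|/2$. Using $\|z-z'\|\le7$, we obtain
$$7\|w\|\ge\tau^2/\theta+\|\nu\|/2.$$
If $|\tau|\ge\theta/2$, then $\|w\|\ge\theta/28$. Otherwise Lemma 3(b) gives
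$$\theta/2\le\|P_tF_0(z)\|\le\|w\|+\|\nu\|\le15\|w\|.$$
In both cases $\|w\|\ge\theta/30=7\rho$. Since $\|z\|\le6$, (4) follows.

### Normalizing the Gradient

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and vanishes outside $[-1,1]$. For a small absolute constant $\ell>0$, define on $Q$
$$\phi=1-\sqrt{1-\ell^2\|F_1\|^2},$$
$$f_2=\ell f_1+s+\frac{s^2}{4\theta}-s\chi(s/\theta)\,\phi-\ell\theta\bigl(1-\chi(s/\theta)\bigr)\sin(\tau/\theta).$$
For small $\ell$, the function $\phi$ and its first two derivatives are bounded by $C\ell^2$. The function $s\chi(s/\theta)$ and its first two derivatives are $O(\theta)$, $O(1)$ and $O(1/\theta)$, respectively. It follows that $f_2$, its gradient and its Hessian are bounded by $C/\theta$ on $Q$.

*Convex-concavity.* For a direction $e$ in the $x$ block, put $e_s=\langle u_{n+1},e\rangle$. Using $2|e_s|\|e\|\le\theta\|e\|^2+e_s^2/\theta$, we get
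$$\partial_e^2f_2\ge\ell\rho\|e\|^2+\frac{e_s^2}{2\theta}-C\ell^2\left(\theta\|e\|^2+\frac{e_s^2}{\theta}\right)-C\ell\frac{e_s^2}{\theta}.$$
For a direction $e$ in the $y$ block, put $e_\tau=\langle Ub,e\rangle$. Then
$$\partial_e^2f_2\le-\ell\rho\|e\|^2-\ell\frac{e_\tau^2}{\theta}+C\ell^2\theta\|e\|^2+\ell\frac{e_\tau^2}{\theta}.$$
Since $\rho=\theta/210$, a small enough absolute $\ell$ makes $f_2$ convex-concave on $Q$. Fix such an $\ell$.

*A nearby saddle point.* Where $|s|>\theta$, we have $f_2=\ell(f_1-\theta\sin(\tau/\theta))+s+s^2/(4\theta)$. The gradient of this expression vanishes at
$$z^*=(s^*u_{n+1},0),\qquad s^*=-\frac{2\theta}{1+2\theta\ell\rho}\in[-2\theta,-\theta).$$

*The gradient on $s=0$.* On this slice,
$$F_2=\ell F_1+(1-\phi)(u_{n+1},0).$$
The two summands are orthogonal, so $\|F_2\|=1$. Also $P_tF_2=\ell P_tF_1$. By (4),
$$\|F_2(z)-P_tF_2(z)\|\le\sqrt{1-\ell^2\rho^2}\qquad(z\in W_t\cap Q).\tag{5}$$

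### Extending to the Whole Space

Let $\psi(x)\in[0,1]$ be a fixed smooth function of $\|x\|$ that equals one for $\|x\|\le3$ and zero for $\|x\|\ge4$. For a large absolute constant $A$, set
$$f=\psi(x)\psi(y)f_2+\frac A{2\theta}\Bigl[(\|x\|-2)_+^2-(\|y\|-2)_+^2\Bigr].$$
The first term, extended by zero, is $C^2$ with gradient and Hessian bounded by $C/\theta$. It is convex in $x$ where $\|x\|\le3$, and concave in $y$ where $\|y\|\le3$.

The function $\frac12(\|x\|-2)_+^2$ is convex and $1$-smooth. Where $\|x\|\ge3$, its gradient has norm at least one and its Hessian is at least $\frac13\mathrm{Id}$. Hence, for large $A$, the function $f$ is convex-concave, its field $F$ is $C/\theta$-Lipschitz, and $\|F\|\ge1$ whenever $\max(\|x\|,\|y\|)\ge3$. The point $z^*$ is still a saddle point.

Now suppose that $s=0$ and $\max(\|x\|,\|y\|)\le3$. Each block of $F_0$ has norm at most $9$. If a block of $z$ has norm at least $2$, the corresponding block of $\nu$ points outward and has norm at least $432$. That block of $F_2$ therefore has positive inner product with the block of $z$. The added penalty also points outward, so it cannot decrease the norm of the field. We conclude that
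$$\|F(z)\|\ge1\qquad\text{if }s=0\text{ or }z\notin Q.\tag{6}$$
Finally, the blocks of $F-\psi(x)\psi(y)F_2$ are multiples of $x$ and $y$. Thus (5) also holds with $F$ in place of $F_2$.

### The Oracle

Let $G_t$ be the field obtained by setting $u_{t+1}=\dots=u_{n+1}=0$ in the formula for $f$. It depends only on $u_1,\dots,u_t$, is $C/\theta$-Lipschitz, and equals $F$ outside $Q$. The modified objective agrees with $f$ on $W_{t+1}$, and $G_t$ maps this subspace into itself. Hence $G_t=P_tF$ on $W_{t+1}$.

Draw the frame $(u_j)$ uniformly at random, and answer the $t$-th query $z_t$ by $G_t(z_t)$. Denote the output by $z_n$. Each $z_t$ depends only on the algorithm's random seed and on $u_1,\dots,u_{t-1}$. Given these, each remaining $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. If $\bar z_t$ is the projection of $z_t$ onto $W_t$, then
$$\mathbb E\bigl[\|z_t-\bar z_t\|^2\,\mathbf 1_{z_t\in Q}\bigr]\le\frac{32(n+1)}{d-n}.$$
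Note that $z_t\in Q$ implies $\bar z_t\in Q$.

Fix $\varepsilon>0$ and put $Z_0=1-\ell^2\rho^2/3$, which exceeds the bound in (5). Apply Markov's inequality, a union bound, Lipschitz continuity, (5) and (6). For large $d$, with probability at least $1-\varepsilon$,
$$\|G_t(z_t)-F(z_t)\|\le Z_0\quad\text{for all }t\le T,\qquad\|F(z_n)\|\ge1-\varepsilon.$$
By averaging, some fixed frame gives this event probability at least $1-\varepsilon$ over the seed alone.

For that frame, let the actual oracle return $G_t(z_t)$ when it is within $Z_0$ of $F(z_t)$, and $F(z_t)$ otherwise. This oracle is always admissible, and it produces the same run on the event above. For small $\varepsilon$,
$$\mathbb E\|F(z_n)\|\ge(1-\varepsilon)^2\ge Z_0(1+\ell^2\rho^2/3)\ge Z_0(1+c/\log^2T).$$

For general parameters, replace $f$ by $\frac{ZD}{2\theta Z_0}f(2\theta z/D)$. The error bound becomes $Z$, the saddle point has norm at most $D$, and the Lipschitz constant is at most $C_0Z/D\le L$.

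For the constrained variant, restrict to $\|x\|,\|y\|\le5$ before rescaling. On the boundary of either ball, the corresponding block of $F$ points radially outward, so $r=\|F\|$. ∎

## B. Proof of Lemma 1

Call a scalar sequence $h$ *harmonic after $t$* if $(\Delta h)_j=0$ for all $j>t$.

### Bounding Harmonic Sequences

We first show that every such sequence satisfies
$$\|h\,\mathbf 1_{>t}\|_p\le\frac m{\sigma^2}\|h\,\mathbf 1_{\le t}\|_p.\tag{7}$$

Let $I_0\supset\dots\supset I_k=\{t\}$ be the path to leaf $t$. Write $h_I$ for the weighted mean of $h$ on a node $I$. Define $y_{-1}=0$ and
$$(1+m)y_i=y_{i-1}+mh_{I_i}\qquad(0\le i\le k).\tag{8}$$
Equivalently, $\omega_{i+1}y_i=\sum_{j\le i}(\omega_{j+1}-\omega_j)h_{I_j}$. By (1), the mean of $\Delta h$ on a child $J$ of $I_i$ is
$$\omega_{i+1}(h_J-y_i).\tag{9}$$

If $J$ lies to the right of the path, then $\Delta h$ vanishes on $J$, so $h_J=y_i$. For $j\ge i+2$, the identity $(E_j-E_{j-1})\Delta h=\omega_j(E_j-E_{j-1})h$ shows that $(E_j-E_{j-1})h$ also vanishes on $J$. Thus $h$ equals $y_i$ throughout $J$.

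For $i<k$, let $q_i$ and $P_i$ be the quantities of Definition 1 for $I_{i+1}$. Let $\varphi_i$ be the mean of $h$ on its left siblings, or zero if there are none. Put $q_k=0$, $P_k=1$ and $\varphi_k=h_t$. Then
$$h_{I_i}=P_i\varphi_i+q_ih_{I_{i+1}}+(1-P_i-q_i)y_i,$$
where terms multiplied by $q_k$ are omitted. Substituting (8) gives
$$\bigl(1+(1+m)q_i+mP_i\bigr)y_i=y_{i-1}+(1+m)q_iy_{i+1}+mP_i\varphi_i.$$
Set $u_i=\sqrt{p(I_i)}\,y_i$. Omitting the first term on the right when $i=0$, we obtain
$$\bigl(1+(1+m)q_i+mP_i\bigr)u_i=\sqrt{q_{i-1}}\,u_{i-1}+(1+m)\sqrt{q_i}\,u_{i+1}+m\sqrt{p(I_i)}P_i\varphi_i.\tag{10}$$

Dividing by the diagonal coefficients puts this in the form $u=Su+b$, where $S$ is nonnegative and tridiagonal. Its row sums are at most $1-\sigma$, by (2) for $i<k$ and by $\sqrt{\bar q}\le1-\sigma$ for $i=k$. The diagonal coefficients are at least one, so Jensen's inequality gives $\|b\|\le m\|h\mathbf 1_{\le t}\|_p$.

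The matrix $S^j$ has row sums at most $(1-\sigma)^j$ and at most $2j+1$ nonzero entries per column. By Schur's test,
$$\|S^j\|\le\sqrt{2j+1}\,(1-\sigma)^j\le(j+1)(1-\sigma)^j.$$
Summing the Neumann series gives $\|u\|\le\sigma^{-2}\|b\|$. Since $\|h\mathbf 1_{>t}\|_p\le\|u\|$, this proves (7).

### Choosing the Matrix

We use the finite-dimensional form of Arveson's (1975) distance formula:

> The operator-norm distance from an $N\times N$ matrix $X$ to the lower triangular matrices is $\max_{1\le t<N}\|(X_{ij})_{i\le t<j}\|$.

For real $X$, taking real parts shows that a real matrix attains the distance.

Let $V_t$ be the space of sequences supported after $t$. The operator $\Delta$ is positive definite, so $(V_t)$ and $(\Delta V_t)$ are both complete flags. Express the identity map in an orthonormal basis adapted to the first flag in the domain, and one adapted to the second flag in the range.

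The space $(\Delta V_t)^\perp$ consists of the sequences harmonic after $t$. By (7), the $t$-th corner of this matrix therefore has norm
$$\sup_{0\ne h\in(\Delta V_t)^\perp}\frac{\|h\mathbf 1_{>t}\|_p}{\|h\|_p}\le\sqrt{1-K^{-2}}.$$
Arveson's formula gives an operator $Y$ with $YV_t\subseteq\Delta V_t$ for all $t$ and $\|\mathrm{Id}-Y\|_p\le\sqrt{1-K^{-2}}$. The matrix $\Phi=\Delta^{-1}Y$ preserves every $V_t$, so it is lower triangular.

### Bounding the Diagonal

Let $h$ vanish before $t$, equal one at $t$, and be harmonic after $t$. It exists because the compression of $\Delta$ to $V_t$ is invertible.

For this $h$, the source terms in (10) vanish for $i<k$. Hence $|u_i|\le(1-\sigma)\max_j|u_j|$ for $i<k$, and the maximum is attained at $k$. It follows that $|y_{k-1}|\le(1-\sigma)|y_k|$. Equation (8) at $i=k$ then gives $|y_k|\le1$. By (9), or directly if $k=0$,
$$(\Delta h)_t=\omega_k(1-y_{k-1})\ge\sigma\omega_k.$$
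The sequence $\Phi h$ vanishes before $t$, and $\Delta h$ vanishes after $t$. Thus
$$\langle\Delta\Phi h,h\rangle_p=\langle\Phi h,\Delta h\rangle_p=p_t\lambda_t(\Delta h)_t.$$
Since $\|\mathrm{Id}-\Delta\Phi\|_p<1$, the left side is positive and at most $2\|h\|_p^2$. By (7), $\|h\|_p^2\le K^2p_t$. Both bounds on $\lambda_t$ follow. ∎

## C. Proof of Lemma 2

For each $k$, monotonicity gives
$$\langle v,(\mathrm{Id}-E_k)z\rangle_p=\sum_{I\text{ of depth }k}\frac1{2p(I)}\sum_{i,j\in I}p_ip_j\langle v_i-v_j,z_i-z_j\rangle\ge0.$$
It also gives $\langle v_t,z_t-z^*\rangle\ge0$. By (1), therefore, $\langle v,\Delta(z-z^*\mathbf 1)\rangle_p\ge0$.

Put $\xi=\sqrt{1-K^{-2}}$ and $b=\Phi^{-1}((z_0-z^*)\mathbf 1+e)$. Lemma 1 applies coordinatewise to vector sequences. Since $\Delta\mathbf 1=\omega_0\mathbf 1$,
$$\|b\|_p\le\frac{\|\Delta\Phi b\|_p}{1-\xi}\le2K^2\bigl(\omega_0D+\|\Delta e\|_p\bigr).$$
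With $w'=w-b$, we have $z-z^*\mathbf 1=-\Phi w'$, so $\langle v,\Delta\Phi w'\rangle_p\le0$. Consequently,
$$\langle v,w'\rangle_p\le\langle v,(\mathrm{Id}-\Delta\Phi)w'\rangle_p\le\xi\|v\|_p\|w'\|_p.$$
Completing the square gives $\|w'-v\|_p^2\ge(1-\xi^2)\|v\|_p^2$. Thus $\|v\|_p\le K(\|w-v\|_p+\|b\|_p)$, as required. ∎

## D. Errors of the Individual Steps

We now define the sequences to which Lemma 2 is applied.

**Deep leaves.** Take $z_t=\hat z_t$, $e_t=0$ and $v_t=F(z_t)+w_t-g$. The projection condition gives $w_t-g\in\mathcal N(z_t)$, so $v_t\in\mathcal A(z_t)$. We have $\lambda_tL\le\alpha/2$ and $\|\Pi(c_t)-z_t\|\le\lambda_t\|w_t\|$. Hence
$$\|w_t-v_t\|\le Z+\frac\alpha2\|w_t\|,\qquad\text{and so}\qquad\|w_t-v_t\|\le(1+\alpha)Z+\alpha\|v_t\|.\tag{11}$$

**Other leaves.** The map $G(z)=\lambda_tF(z)+z-c_t$ is $1$-strongly monotone and $(1+\lambda_tL)$-Lipschitz. Let $z_t$ be the unique solution of $0\in G(z)+\mathcal N(z)$, and put
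$$v_t=\frac{c_t-z_t}{\lambda_t}\in\mathcal A(z_t),\qquad e_t=z_t-\hat z_t=\lambda_t(w_t-v_t).$$

We include the standard extragradient estimate. Let $\eta=1/(4(1+\lambda_tL))$ and $\varepsilon=\lambda_tZ$. One step is
$$a'=\Pi(a-\eta g),\qquad a^+=\Pi(a-\eta g'),$$
where $g$ and $g'$ are within $\varepsilon$ of $G(a)$ and $G(a')$. The two projection inequalities and Young's inequality give
$$\|a^+-z_t\|^2\le\|a-z_t\|^2-2\eta\langle g',a'-z_t\rangle-\|a-a'\|^2+\eta^2\|g-g'\|^2.$$
We bound the terms by
$$2\langle g',a'-z_t\rangle\ge\|a'-z_t\|^2-\varepsilon^2\ge\tfrac12\|a-z_t\|^2-\|a-a'\|^2-\varepsilon^2,$$
$$\eta^2\|g-g'\|^2\le\tfrac18\|a-a'\|^2+2\eta\varepsilon^2.$$
Since $\eta\le1/4$, this yields
$$\|a^+-z_t\|^2\le(1-\eta/2)\|a-z_t\|^2+3\eta\varepsilon^2.$$
The initial distance is at most $\lambda_t\|v_t\|$. After the prescribed number of steps, the squared distance is at most $\alpha^2\lambda_t^2\|v_t\|^2+6\varepsilon^2$.

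Combining the two cases, every leaf satisfies the hypotheses of Lemma 2, with
$$\|w_t-v_t\|\le3Z+\alpha\|v_t\|,\qquad\|e_t\|\le\lambda_t\|w_t-v_t\|.\tag{12}$$

## E. Proof of Theorem 2

### The Tree

Each internal node has $2^{12}$ light children of relative weight $2^{-18}$, followed by one heavy child of relative weight $63/64$. A node $I$ of depth $k$ is a leaf if $k=n$ or $p(I)<2^{-18-k/2}$.

This tree is admissible with $m=1$ and $\sigma=2^{-9}$. Indeed, take $\bar q=63/64$, so that $\sqrt{\bar q}\le1-2^{-7}$. For a light child, the left side of (2) is at most $1-2^{-8}$. For the heavy child, it is at most $3(1-2^{-7})\le(1-2^{-9})(3-2^{-6})$. In particular, $K$ is an absolute constant.

The deep leaves carry at least half of the weight. To see this, descend the unpruned tree at random according to the relative weights, and let $I_k$ be the node reached at depth $k$. The process
$$X_k=\bigl(2^{-k/2}/p(I_k)\bigr)^{1/18}$$
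starts at one. Its independent multiplicative increments have mean
$$2^{-1/36}\left[\left(\tfrac{63}{64}\right)^{17/18}+\tfrac2{64}\right]\le2^{-1/36}\left(1+\tfrac{19}{1152}\right)<1.$$
It is therefore a nonnegative supermartingale. Pruning requires $X_k>2$ for some $k$, which has probability at most $1/2$ by the maximal inequality.

### The Residual

The projection $E_k-E_{k-1}$ annihilates sequences supported on leaves of depth less than $k$. Orthogonality in (1) gives
$$\|\Delta e\|_p^2\le\sum_tp_t\|e_t\|^2\sum_{k\le k(t)}\omega_k^2\le\frac43\sum_tp_t\,\omega_{k(t)}^2\|e_t\|^2.$$
By Lemma 1 and (12), $\|\Delta e\|_p\le(3K^2/\sigma)\|w-v\|_p$. Put $C_1=7K^5/\sigma$ and choose $\alpha=1/(2C_1)$. Lemma 2 now yields
$$\|v\|_p\le C_1\bigl(3Z+\alpha\|v\|_p\bigr)+2K^3\omega_0D.$$
Since $\omega_0\le CL2^{-n}$, this and (12) give
$$\|v\|_p+\|w\|_p\le C(Z+LD2^{-n}).$$

Return the point $\hat z_t$ at the deep leaf with the smallest $\|w_t\|$. The deep leaves carry at least half of the weight, so $\|w_t\|\le\sqrt2\|w\|_p$. By (11),
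$$r(\hat z_t)\le\|v_t\|\le Z+2\|w_t\|\le C(Z+LD2^{-n}).$$

### The Number of Queries

There are at most $2^{18+k/2}$ internal nodes of depth $k$, since their weights sum to at most one. Hence there are at most $C2^{k/2}$ leaves of depth $k$. Each has $\lambda_tL\le2^{n-k}$ and costs at most $C2^{n-k}$ queries. The total is at most
$$C\sum_{k=0}^n2^{k/2}2^{n-k}\le C2^n.$$
For $n=0$, the algorithm uses one query. We can therefore choose $n\ge0$ with $2^n\ge cT$ and at most $T$ queries. ∎

## F. Proofs of Theorem 3 and the Corollaries

**Theorem 3.** Use the complete $4$-ary tree with equal weights and depth $n=\lfloor\log_4T\rfloor$. All its leaves are deep, so Algorithm 1 makes $4^n\le T$ queries.

Take $m=2\gamma\le1/2$ and $\bar q=1/4$. The tree is admissible with $\sigma=1/11$, because
$$\frac{1+m/2}{1+(1+m)/4}\le\frac{10}{11}.$$
Hence $K\le1+C\gamma^2$. Choose $\alpha=\gamma^2/K$. Since $e=0$, Lemma 2 and (11) give
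$$(1-\gamma^2)\|v\|_p\le(K+\gamma^2)Z+2K^3\omega_0D.$$
The inequality $1+2\gamma\ge4^\gamma$ gives
$$\omega_0=\frac{4K^3L}{\sigma\gamma^2(1+2\gamma)^n}\le\frac{CL}{\gamma^2T^\gamma}.$$
After the run, return $\hat z_t$ for a uniformly random leaf $t$. Its mean squared residual is at most $\|v\|_p^2$, which proves the claim. ∎

**Corollary 1.** The lower bound is Theorem 1. For the upper bound, put
$$\gamma=\frac{\log(\kappa\log^4T)}{\log T}\ge\frac1{\log T}.$$
If $\gamma\le1/4$, apply Theorem 3 and note that
$$\frac{LD}{\gamma^2T^\gamma}=\frac{Z}{\gamma^2\log^4T}\le\gamma^2Z.$$
Otherwise apply Theorem 2 and use $Z\le16\gamma^2Z$. In both cases the excess is at most $C(LD/T+\gamma^2Z)$, and $\gamma\le4\log(\kappa\log T)/\log T$. ∎

**Corollary 2.** Let $C_2$ be the constant of Theorem 2. Run that algorithm repeatedly with budget $\lceil2C_2L/\mu\rceil$, starting each run at the previous output. Let $d_j$ and $r_j$ be the distance to $\mathcal Z^*$ and the residual after $j$ runs. Then
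$$\mu d_{j+1}\le r_{j+1}\le\tfrac12\mu d_j+C_2Z.$$
Induction gives $r_j\le2^{-j}\mu D+2C_2Z$ for all $j\ge1$. ∎
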